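# Computing Nash Equilibria in Potential Games with Private Constraints at the Optimal Dimension-Free Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study approximate Nash equilibria of potential games in which every player has private, smooth, convex constraints. Patris, Stavroulakis, Kalogiannis, Zhang and Panageas gave independent dynamics that visit an approximately feasible $O(\epsilon)$-equilibrium within $O(\epsilon^{-6})$ rounds. We give independent dynamics that stop at an exactly feasible $\epsilon$-equilibrium after $\tilde O(\epsilon^{-4/3})$ rounds, using one cost vector and one first-order constraint query per player and round. The bound is polylogarithmic in the number of actions and independent of the number of constraints. We prove that the exponent $4/3$ is optimal among such bounds, even for two players and for centralized randomized algorithms that know all the costs. If a linear dependence on the number of actions is allowed, $\tilde O(\epsilon^{-1})$ rounds suffice.

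## 1 Introduction

Players in routing and resource allocation games often face restrictions that nobody else sees, such as a budget or a limit on risk. Patris et al. [PSK+24] model this by a normal-form potential game in which each player's mixed strategy must satisfy that player's own smooth convex constraints. In their algorithm IGD, every player takes gradient steps on a regularized Lagrangian. Their main theorem states that, under Slater's condition, one of the first $O(\epsilon^{-6})$ iterates is an $O(\epsilon)$-feasible $O(\epsilon)$-Nash equilibrium. The hidden factor is polynomial in the numbers of players, actions and constraints.

This paper determines the right dimension-free exponent for this problem.

**Our contributions.** Let $n$ be the number of players and $A$ the largest number of actions. For this summary, treat the range of the potential, the smoothness and the Slater margin as constants.

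1. *Upper bound (Theorem 1).* Players who exchange no messages and have no identifiers reach an exactly feasible $\epsilon$-Nash equilibrium, with high probability, in
$$\tilde O\Big(\frac{n^2+\min\{\epsilon^{-1/3},A\}}{\epsilon}\Big)$$
rounds, and then stay there. If they know their indices, the dynamics are deterministic and $n$ replaces $n^2$. For the solution concept of [PSK+24], Slater's condition is not needed.

2. *Lower bound (Theorem 2).* Every randomized algorithm needs $\Omega(\epsilon^{-4/3}/\log(1/\epsilon))$ constraint queries. This holds for two-player identical-interest games with $\mathrm{poly}(1/\epsilon)$ actions, public costs, $17$ constraints and a constant Slater margin. It covers all mixed, approximately feasible equilibria.

For a fixed number of players, the dimension-free bounds also match in the range, the smoothness and the Slater margin, up to logarithms. A round of our algorithm costs more local computation than a gradient step. It can be implemented with polynomially many linear programs.

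**Technical overview.** The potential allows only $O(1/\epsilon)$ unilateral improvements of size $\epsilon$. A player can find such an improvement, or rule it out, with $\tilde O(\epsilon^{-1/3})$ constraint queries. All players search in parallel and then commit in privately drawn time slots.

The main work is to show that the factors $1/\epsilon$ and $\epsilon^{-1/3}$ must multiply. The feasible sets never change, so an algorithm might reuse what it learns. It might also avoid following improvements and look for a mixed equilibrium. In the obvious path game, where each step gains $\delta$, a player can block progress by leaving probability about $\delta$ on the previous action, at a cost of only about $\delta^2$.

We hide a path of $\tilde\Omega(1/\epsilon)$ nodes in one player's constraints, so that advancing by two nodes takes $\Omega(\epsilon^{-1/3})$ queries. Each player also holds a clock, and the penalty for disagreeing clocks doubles with each step of distance. This prevents blocking. An exit action removes the equilibria in which the clocks are spread out. Every approximate equilibrium then reveals the last node of the path.

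**Related work.** Jordan, Barakat and He [JBH24] give independent dynamics with $O(\epsilon^{-4})$ iterations for Markov potential games with shared constraints. Gradient play takes $O(\epsilon^{-2})$ rounds without constraints [LOPP22]. The level-constrained method of [BDL22] reaches KKT residual $\epsilon$ with $O(\epsilon^{-2})$ gradient evaluations.

Counting improvement steps by the potential is classical [MS96]. Alatur et al. [ARHK23] use it under constraints, with $O(1/\epsilon)$ best-response computations and a coordinator who selects the moving player. Solving those subproblems by the accelerated method of [ZL22] would give order $\epsilon^{-3/2}$ queries.

The rate $\tilde O(\epsilon^{-1/3})$ for a single Euclidean-smooth convex problem on the $\ell_1$ ball or simplex is recent. It is due to Loginov et al. [LGD+26] and Martínez-Rubio et al. [MBGM26]; see also [MG26]. It combines level methods [Lan15] with a slowly moving center such as the Steiner point [BKL+20]. Our search routine is a feasibility version of this method. We prove its guarantee for completeness and claim no novelty for it. Theorem 1 combines it with the improvement scheme of [ARHK23], with random slots in place of the coordinator.

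For the lower bound we borrow four ideas:

- smoothed maxima of shifted affine functions [GN15];
- the treatment of randomized algorithms through lucky queries [WS16];
- the nesting of one hard chain inside another [ZYG+21];
- the embedding of a path in a potential [HY17, BR20].

The bounds in [BR20] concern communication and are stated in the size of the game. To our knowledge, no lower bound superlinear in $1/\epsilon$ was known for our problem.

## 2 Preliminaries

### 2.1 Notation and Definitions

**Notation.** Norms are Euclidean, $[n]=\{1,\dots,n\}$ and $(t)_+=\max\{t,0\}$. We write $\Delta(\mathcal A)$ for the simplex over a finite set $\mathcal A$.

**Potential games.** Player $i\in[n]$ has actions $\mathcal A_i$, a mixed strategy $x_i\in\Delta(\mathcal A_i)$ and a multilinear expected cost $C_i(x)$. Put $A=\max\{2,\max_i|\mathcal A_i|\}$. The *cost vector* $c_i(x)=\nabla_{x_i}C_i(x)$ depends only on $x_{-i}$. There is a potential $\Phi$ with
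$$\Phi(y,x_{-i})-\Phi(x)=C_i(y,x_{-i})-C_i(x)=\langle c_i(x),y-x_i\rangle .$$
Let $R$ be an upper bound on $\max\Phi-\min\Phi$.

### 2.2 Problem Statement

Player $i$ has private constraints $g_{i,m}(x_i)\le0$ for $m\in[d_i]$. Put $G_i=\max_m g_{i,m}$, and let $G_{\max}$ bound all $|g_{i,m}|$ on the simplices. An unconstrained player is given the constraint $-1\le 0$.

A *query* by player $i$ at a point of $\Delta(\mathcal A_i)$ returns the values and gradients of all $g_{i,m}$ there. In each *round*, every player plays a strategy, observes its own cost vector, and makes one query. An iteration of IGD uses the same amount of information.

Dynamics are *independent* if each player acts only on its own observations and coins. The players share a round counter, the accuracy $\epsilon$, and bounds on the parameters of the game.

## 3 Constrained Games and Steiner Points

### 3.1 Solution Concept and Assumptions

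**Definition 1.** A profile $x$ is an $(a,b,\epsilon)$-*equilibrium* if every player $i$ has $G_i(x_i)\le a$, and
$$C_i(y,x_{-i})\ge C_i(x)-\epsilon\qquad\text{for all }y\in\Delta(\mathcal A_i)\text{ with }G_i(y)\le b .$$

An exactly feasible $\epsilon$-Nash equilibrium is a $(0,0,\epsilon)$-equilibrium. The guarantee of [PSK+24] is an $(O(\epsilon),\epsilon,O(\epsilon))$-equilibrium. Our lower bound uses $(\epsilon,0,\epsilon)$-equilibria, which is the weakest of these notions up to a rescaling of $\epsilon$.

**Assumption 1.** Every $g_{i,m}$ is convex and has a $\gamma$-Lipschitz gradient.

**Assumption 2 (Slater's condition).** For some $\xi>0$, every player has a strategy $x_i^\circ$ with $G_i(x_i^\circ)\le-\xi$.

The players need not know $x_i^\circ$.

**Lemma 1 (Enlarging the set of deviations).** Under Assumption 2, let $b\ge0$ and $-\xi\le b'\le b$. Every $(a,b',\epsilon)$-equilibrium is an $(a,b,\epsilon+R(b-b')/\xi)$-equilibrium.

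*Proof.* Let $G_i(y)\le b$ and $t=(b-b')/(b+\xi)\in[0,1]$. By convexity, $y'=(1-t)y+tx_i^\circ$ has $G_i(y')\le b'$. The costs of $y$ and $y'$ differ by at most $tR$. ∎

In particular, a $(0,0,\epsilon)$-equilibrium meets the guarantee of [PSK+24].

### 3.2 Steiner Points

Let $\omega$ be a standard Gaussian vector. The *Steiner point* of a nonempty polytope $P$ is
$$\mathrm{st}(P)=\mathbb E\big[\arg\max_{y\in P}\langle\omega,y\rangle\big]\in P .$$
The following estimate is a form of the movement bound of [BKL+20]. It is proved in Appendix B.

**Lemma 2 (Bounded movement).** Let $Q\ge2$, and let $P_0\supseteq\dots\supseteq P_t$, with $t\le Q$, be nonempty polytopes in a simplex with at most $A$ vertices. If $\|s_k-\mathrm{st}(P_k)\|\le1/(4Q)$ for all $k$, then
$$\sum_{k=1}^t\|s_k-s_{k-1}\|\le7\sqrt{\ln A\,\ln Q}.$$

## 4 Main Result

We first present the algorithm and its analysis, and then the matching lower bound. Omitted proofs are in Appendix A.

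### 4.1 Algorithm ISC

The algorithm has a level $\theta$ and a tolerance $\nu>0$. Let $N$ be the least positive integer with $N^3\ge98(\gamma/\nu)\ln A\ln(2N)$. Put $Q=2N$ and $M=7\sqrt{\ln A\ln Q}$. The following routine is local to one player, whose index we omit.

> **Search$(P)$**, for a polytope $P$ in the player's simplex.
>
> If $P=\emptyset$, return $\bot$. Set $P'=P$, $y=s=\mathrm{st}(P)$ and $k=1$. Repeat at most $Q$ times:
> 1. Put $\alpha=2/(k+1)$ and query $w=(1-\alpha)y+\alpha s$.
> 2. Intersect $P'$ with the halfspaces $\{v: g_m(w)+\langle\nabla g_m(w),v-w\rangle\le\theta\}$ for all $m$. If $P'=\emptyset$, return $\bot$.
> 3. Put $s'=\mathrm{st}(P')$. If $\|s'-s\|\le M/N$, *accept* the step: set $y\leftarrow(1-\alpha)y+\alpha s'$ and $k\leftarrow k+1$.
> 4. Set $s\leftarrow s'$. If $k>N$, return $y$.

Time is divided into *phases* of $Q+S$ rounds, and into *epochs* of $\lfloor2R/\epsilon\rfloor+1$ phases. Take $S=n^2$. At the start of each epoch, every player privately draws a uniform *slot* in $[S]$. If the players know their indices, we instead take $S=n$ and give slot $i$ to player $i$.

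> **Algorithm ISC (Independent Search and Commit)**, for player $i$.
>
> Spend $Q$ rounds computing $x_i=\mathrm{Search}(\Delta(\mathcal A_i))$. From then on always play the current $x_i$. In each phase:
> 1. *Search ($Q$ rounds).* Let $c_i$ be the observed cost vector, and put
> $$P_i=\{y\in\Delta(\mathcal A_i):\langle c_i,y-x_i\rangle\le-\epsilon/2\}.$$
> Compute $y_i=\mathrm{Search}(P_i)$, reusing the previous answer if $P_i$ is unchanged.
> 2. *Commit ($S$ rounds).* In the round given by your slot, observe the current cost vector $c_i'$. If $y_i\ne\bot$ and $\langle c_i',y_i-x_i\rangle\le-\epsilon/2$, set $x_i\leftarrow y_i$.

### 4.2 Analysis of Algorithm ISC

**Lemma 3 (Search).** Under Assumption 1, Search$(P)$ stops within $Q$ queries. It either returns $y\in P$ with $G(y)\le\theta+\nu$, or returns $\bot$, in which case $G>\theta$ on $P$. Moreover,
$$Q=O\big((\kappa\log\kappa)^{1/3}\big),\qquad\text{where }\kappa=2+(\gamma/\nu)\log A .$$
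The center-of-gravity method gives the same guarantee with $O(A\log(2+G_{\max}/\nu))$ queries.

From now on the players use whichever routine has the smaller budget, and $Q$ denotes that budget. Call a phase *quiet* if every search in it returns $\bot$.

**Lemma 4 (Descent).** Suppose every player has a strategy with $G_i\le\theta$. Then:

- after initialization, $G_i(x_i)\le\theta+\nu$ always holds;
- an epoch with distinct slots contains a quiet phase;
- in a quiet phase the profile is a $(\theta+\nu,\theta,\epsilon/2)$-equilibrium, and it never changes again.

*Proof.* The initial search cannot return $\bot$, and every later strategy is an output of Search. The constraints are uncoupled, so the first claim holds even when several players move at once.

With distinct slots, at most one player moves per round, and each move lowers $\Phi$ by at least $\epsilon/2$. Consider a phase that is not quiet. Among the players with $y_i\ne\bot$, the one with the earliest slot sees $c_i'=c_i$ and therefore moves. So at most $2R/\epsilon$ phases of the epoch are not quiet.

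In a quiet phase, Lemma 3 shows that no strategy with $G_i\le\theta$ gains $\epsilon/2$ or more. Nobody moves, so the polytopes $P_i$ are unchanged and the next phase is quiet too. ∎

**Theorem 1 (Main Theorem).** Let Assumption 1 hold, and let $0<\epsilon\le R$ and $p\in(0,1)$. Choose the parameters in one of two ways.

- **(a)** Under Assumption 2, take $\nu=\xi\epsilon/(2R)$ and $\theta=-\nu$.
- **(b)** If the feasible sets are only assumed nonempty, take $\theta=\nu=\epsilon$.

Put $\kappa=2+(\gamma/\nu)\log A$. If all players run ISC, then with probability at least $1-p$ the profile stops changing within
$$O\left(\frac R\epsilon\Big(n^2+\min\Big\{(\kappa\log\kappa)^{1/3},\ A\log\Big(2+\frac{G_{\max}}\nu\Big)\Big\}\Big)\log\frac2p\right)$$
rounds. In case (a), the final profile is an exactly feasible $\epsilon$-Nash equilibrium, and all profiles played after initialization are feasible. In case (b), the final profile is a $(2\epsilon,\epsilon,\epsilon)$-equilibrium.

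If the players know their indices, the same holds deterministically, with $n$ in place of $n^2$ and without the factor $\log(2/p)$.

*Proof.* In each epoch, two slots coincide with probability at most $\binom n2/n^2\le1/2$, independently of earlier epochs. So with probability at least $1-p$, one of the first $\lceil\log_2(1/p)\rceil$ epochs has distinct slots. With indices, the first epoch does. Lemmas 3 and 4 give the number of rounds and case (b). In case (a), Lemma 4 gives a $(0,-\nu,\epsilon/2)$-equilibrium, which is a $(0,0,\epsilon)$-equilibrium by Lemma 1. ∎

For fixed $n$ and $\gamma\ge\xi$, the bound in case (a) is $\tilde O\big((\gamma/\xi)^{1/3}(R/\epsilon)^{4/3}\big)$.

**Remark 1 (Computation).** As in [MG26], one can replace $\mathrm{st}(P')$ by the average of the maximizers of $B$ independent Gaussian linear objectives over $P'$. The average lies in $P'$ and has mean squared error at most $1/B$. It is therefore within $1/(4Q)$ of $\mathrm{st}(P')$ except with probability $16Q^2/B$. This accuracy is all that Lemmas 2 and 3 use. By a union bound, the Steiner version of ISC needs only polynomially many linear programs, at the price of an additional failure probability $p$.

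**Remark 2 (Queries at the played point).** IGD queries the constraints at the strategy it plays. To impose this on ISC, add one round per phase to record $c_i$, and let the players play their query points while they search. The round bound and the final profile are unaffected. Play during a search may then be infeasible.

### 4.3 A Matching Lower Bound

The parameters below are local to this subsection and its proofs. Fix $\gamma\ge1$. We use a small absolute constant $\beta\le1/40$ and large absolute constants $C_0,C_1$, and we take $\epsilon$ sufficiently small. Put
$$\eta=C_0\epsilon,\quad\delta=C_1\eta,\quad K=\lceil\log_2(1/\eta)\rceil,\quad N=\Big\lfloor\tfrac1{30}(\gamma/\delta)^{1/3}\Big\rfloor,\quad\rho=\frac1{200N^2}.$$
Let $L$ be the largest even integer for which $T=(L+2)K$ satisfies $\delta T\le\beta/2000$. Finally, put
$$q=(L/2-1)(N+1)=\Theta\Big(\frac{\gamma^{1/3}\epsilon^{-4/3}}{\log(1/\epsilon)}\Big),\qquad W=\Big\lceil\frac{15q}{\rho\epsilon}\Big\rceil .$$

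**Secrets.** Take disjoint *layers* of nodes $V_1,\dots,V_L$, with $|V_1|=|V_2|=1$ and $|V_j|=W$ for $j\ge3$. Take further disjoint sets $Z_{j,k}$ of size $W$, for $j\in[L]$ and $k\in[N]$. The *secrets* are independent uniform elements $v_j\in V_j$ and $a_{j,k}\in Z_{j,k}$. Nodes other than the $v_j$ are *decoys*.

We first define an auxiliary game and then put it in normal form.

**Player 1.** A strategy is a nonnegative vector $y=(\sigma,u,z)$. Here $\sigma$ is indexed by $[T]$, $u$ by the nodes, and $z$ by $\bigcup Z_{j,k}$. The coordinates form $14$ *blocks*: $\sigma$, $z$, and twelve parts of $u$, according to the layer index modulo $12$. The strategy set $D$ consists of the vectors in which each block sums to at most $1$ and
$$g(u):=\sum_{v\text{ decoy}}\big(u_v-\tfrac1{40}\big)_+^2-\tfrac1{1600}\le0 .$$
Thus on $D$ every decoy has $u_v\le1/20$. With $\sigma_0=1-\sum_{s\ge1}\sigma_s$, we view $\sigma$ as the law of a *clock* $s\in\{0,\dots,T\}$.

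For $j,l\in[L]$ with $1\le|j-l|\le2$, and for $k\in[N]$, define the affine functions
$$\psi_{j,k}=\frac1{4N}\Big(u_{v_j}-\frac12-\frac k{10N}\Big)-z_{a_{j,k}},\qquad\chi_{j,l}=\frac1{4N}\Big(u_{v_j}-\frac7{10}-u_{v_l}\Big).\tag{1}$$
Let $\varphi$ be the maximum of $0$ and all these functions. It is convex and $\sqrt2$-Lipschitz. Let $\varphi_\rho$ be its Moreau envelope (Appendix B), and put $h=\gamma\rho\,\varphi_\rho$. The function $h$ does not depend on $\sigma$. It charges Player 1 for holding a secret node without also holding its neighbors on the path.

**Lemma 5 (Properties of $h$).** The function $h$ is convex and $\gamma$-smooth, $h(0)=0$, and $0\le h\le1$ on $D$. Moreover:

- (a) If $u_{v_j}\ge9/10$ and $u_{v_l}\le3/20$ for some $1\le|j-l|\le2$, then $h\ge\delta$.
- (b) For every set $J$ of at most $8$ consecutive layers there are $u^*,z^*$, admissible in $D$, with $h=0$ and $u^*_{v_j}=1$ for all $j\in J$.

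**Player 2.** Put $t_j=(j+2)K$. Layer $j$ is *active* at time $\tau\in\{0,\dots,T\}$ if $|\tau-t_j|\le2K$. Its weight is then
$$\lambda_j(\tau)=\min\{1,2^{K-|\tau-t_j|}\}.$$
At most five layers are active at any time, and none is active at time $0$.

Player 2 is unconstrained. It has an action *exit* and *clock actions* $(\tau,w)$. The vector $w$ gives each layer $j$ active at $\tau$ a label $w_j\in V_j\cup\{\square\}$. The *blank* label $\square$ is allowed only for $j\ge3$, and by convention $u_\square=1/10$.

**Costs.** Put $\pi(t)=\min\{1,2^{|t|-2K}\}$, and define
$$f(\tau)=\mathbb E_{s\sim\sigma}\,\pi(s-\tau),\qquad r(\tau,w)=\sum_{j\text{ active}}\lambda_j(\tau)(1-u_{w_j}),$$
$$\ell_{\tau,w}(y)=-\delta\tau+f(\tau)+r(\tau,w),\qquad\ell_{\rm exit}(y)=\frac1{40}+\frac\beta T\,\mathbb E_{s\sim\sigma}[s].$$
These functions are affine in $y$ and do not depend on the secrets. In the *auxiliary game*, Player 1 chooses $y\in D$, Player 2 chooses a distribution $\mu$ over actions, and both pay $h(y)+\mathbb E_{\alpha\sim\mu}\,\ell_\alpha(y)$.

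The next lemma is the core of the lower bound.

**Lemma 6 (Equilibria reveal the last node).** Every $\eta$-Nash equilibrium of the auxiliary game has $u_{v_L}\ge9/10$.

**The normal-form game.** Add a coordinate $e$, which forms a fifteenth block. Player 1 has one action for each coordinate of $(y,e)$, and one idle action. A mixed strategy determines $(y,e)$ as $15$ times its non-idle probabilities.

The $17$ constraints of Player 1 are the fifteen block constraints "sum $-\,1\le0$", the constraint $g(u)\le0$, and the constraint $h(y)-e\le0$. Each is multiplied by $1/450$. Both players pay
$$\Phi=\tfrac1{42}\big(e+\mathbb E_{\alpha\sim\mu}\,\ell_\alpha(y)\big).$$
This is affine in each player's mixed strategy, so it defines a bimatrix game. The secrets appear only in the constraints.

**Lemma 7 (Normal form).** In this game $\Phi$ has range at most $1$, Assumption 1 holds, and Assumption 2 holds with $\xi_0=1/720000$. Every $(\epsilon,0,\epsilon)$-equilibrium has $u_{v_L}\ge9/10$.

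**Lemma 8 (The last node is hard to find).** For every randomized algorithm, with probability at least $1-\epsilon$ its first $q$ queries to the constraints of Player 1 all have $u_{v_L}<\rho$.

**Theorem 2 (Lower bound).** There are absolute constants $c,\epsilon_0,\xi_0>0$ with the following property. For all $\gamma\ge1$ and $\epsilon\le\epsilon_0$, there are

- a two-player identical-interest game with range at most $1$ and $\mathrm{poly}(\gamma/\epsilon)$ actions, and
- a distribution over $17$ convex $\gamma$-smooth constraints for Player 1, with Slater margin $\xi_0$,

such that any randomized algorithm that knows the costs and makes at most
$$c\,\frac{\gamma^{1/3}\,\epsilon^{-4/3}}{\log(1/\epsilon)}$$
queries outputs an $(\epsilon,0,\epsilon)$-equilibrium with probability at most $\epsilon$. The same bound holds for the probability that dynamics running for this many rounds ever play such an equilibrium.

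*Proof.* Player 2 has at most $1+(T+1)(W+1)^5$ actions, and Player 1 has at most $T+LW(N+1)+2$. The costs are public, so the algorithm can compute all cost vectors itself. Count Player 1's output, or each strategy that Player 1 plays, as one more query. For small $c$ there are then at most $q$ queries in total. Lemmas 7 and 8 finish the proof. ∎

Now multiply the costs by $R$ and the constraints by $\xi/\xi_0$. For exactly feasible $\epsilon$-Nash equilibria, Theorem 2 then gives
$$\Omega\Big(\frac{(\gamma/\xi)^{1/3}(R/\epsilon)^{4/3}}{\log(R/\epsilon)}\Big)$$
whenever $\gamma/\xi\ge1/\xi_0$ and $\epsilon\le\epsilon_0R$. This matches Theorem 1(a) in all four parameters, up to logarithms.

## 5 Conclusions

For a fixed number of players, the dimension-free first-order complexity of potential games with private smooth convex constraints is $\tilde\Theta(\epsilon^{-4/3})$. Independent players attain this rate, and a coordinator who knows all the costs cannot beat it.

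Two questions remain open here. Our hard games have polynomially many actions in $1/\epsilon$, so we do not know whether $\tilde O(A/\epsilon)$ is tight when $A\le\epsilon^{-1/3}$. We also do not determine the best dependence on the number of players.

## Appendix A. Omitted Proofs from Section 4

### A.1 Proof of Lemma 3

By convexity, no cut removes a point with $G\le\theta$. So the answer $\bot$ is always correct. By Lemma 2, fewer than $N$ steps are rejected. Hence, unless $\bot$ is returned, $N$ steps are accepted within $Q=2N$ queries. The points $y$ and $w$ always lie in $P$.

Consider the $k$-th accepted step, from $y_{k-1}$ to $y_k$. Let $\hat g_m$ be the linearization of $g_m$ at the query $w$. We have $y_k-w=\alpha(s'-s)$, $\hat g_m\le g_m$ and $\hat g_m(s')\le\theta$. Smoothness gives
$$g_m(y_k)\le\hat g_m(y_k)+\frac{\gamma\alpha^2M^2}{2N^2}\le(1-\alpha)G(y_{k-1})+\alpha\theta+\frac{\gamma\alpha^2M^2}{2N^2}.$$
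Put $E_k=G(y_k)-\theta$. Since $\alpha=2/(k+1)$,
$$k(k+1)E_k\le(k-1)kE_{k-1}+2\gamma M^2/N^2 .$$
Summing over $k$ gives $E_N\le2\gamma M^2/N^3\le\nu$. The bound on $Q$ follows from the definition of $N$.

For the last claim, apply Fact 2 of Appendix B to $G$ on $P$, within the affine hull of $P$, to find a $\nu$-minimizer. Return it if its value is at most $\theta+\nu$, and return $\bot$ otherwise. The cases where $P$ is empty or a point are trivial. ∎

### A.2 Proof of Lemma 5

By Fact 1 of Appendix B, $h$ is convex and $\gamma$-smooth, and $\max\{0,\varphi-\rho\}\le\varphi_\rho\le\varphi$. Clearly $\varphi(0)=0$. On $D$ we have $\varphi\le1/(8N)$. Since $N\ge(\gamma/\delta)^{1/3}/60$, this gives $h\le\gamma/(1600N^3)\le135\delta\le1$.

(a) Here $\varphi\ge\chi_{j,l}\ge1/(80N)$. So $\varphi_\rho\ge3/(400N)$, and
$$h\ge\frac{3\gamma}{80000N^3}\ge\frac{\gamma}{(30N)^3}\ge\delta .$$

(b) For $j\in J$, set $u^*_{v_j}=1$ and $z^*_{a_{j,k}}=1/(8N)$ for all $k$. For the other layers $l$ within distance $2$ of $J$, set $u^*_{v_l}=1/2$. Set all remaining coordinates to zero.

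At most $12$ consecutive layers are used, no decoy is used, and $\|z^*\|_1\le1$. So the constraints of $D$ hold. Every function in (1) is nonpositive at this point, so $h=0$. ∎

### A.3 Proof of Lemma 6

In this proof, constants in $O(\cdot)$ are absolute and do not depend on $\beta$, $C_0$ or $C_1$. We repeatedly use that $\pi$ is nondecreasing in $|t|$, and that
$$\pi(t\pm1)\le2\pi(t)\ \text{ for all }t,\qquad\pi(t)\le\eta\ \text{ for }|t|\le K .$$
Let $(y,\mu)$ be an $\eta$-Nash equilibrium, and suppose for a contradiction that $u_{v_L}<9/10$.

**Step 0: cleaning the support.** The actions that cost more than $1/40$ above a best response have total probability at most $40\eta$. Move this probability to a best response. Since $|\ell_\alpha|\le7$ on $D$, in the new profile *every unilateral deviation gains at most $O(\eta)$*. We work with this profile from now on.

Comparing with exit, every supported clock action satisfies
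$$f(\tau)+r(\tau,w)\le\tfrac1{40}+\beta+\tfrac1{40}+\delta T\le\tfrac1{10}.\tag{2}$$
Decoys and blanks have $u_{w_j}\le1/10$. So for every supported clock action,
$$\lambda_j(\tau)=1\quad\Longrightarrow\quad w_j=v_j\ \text{ and }\ u_{v_j}\ge\tfrac9{10}.\tag{3}$$
Since $\lambda_L(T)=1$, no supported action has $\tau=T$.

Let $b=\mu(\text{exit})$. For a function $F$ of clock actions, write $\langle F\rangle=\sum_{(\tau,w)}\mu(\tau,w)F(\tau,w)$. The weights in this sum add up to $1-b$.

Let $m\in\{0,\dots,T\}$ be a median of $\sigma$, so that $\Pr[s\le m]\ge1/2$ and $\Pr[s\ge m]\ge1/2$. Then
$$f(\tau)\ge\tfrac12\pi(\tau-m).\tag{4}$$
By (2) and (4), every supported $\tau$ has $|\tau-m|<2K$.

**Step 1: the label cost is $\langle r\rangle=O(\eta)$.** Split the labels into three kinds:
$$\Lambda_{\rm dec}=\Big\langle\sum_{j:\,w_j\text{ decoy}}\lambda_j\Big\rangle,\qquad\Lambda_\square=\Big\langle\sum_{j:\,w_j=\square}\lambda_j\Big\rangle,\qquad r_{\rm sec}=\Big\langle\sum_{j:\,w_j=v_j}\lambda_j(1-u_{v_j})\Big\rangle .$$
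Player 2 can replace every decoy label by a blank. This gains at least $\Lambda_{\rm dec}/20$, so $\Lambda_{\rm dec}=O(\eta)$.

Every layer active at a supported time lies in $J=\{j:|t_j-m|<4K\}$, which consists of at most $8$ consecutive layers. Player 1 can keep $\sigma$ and switch to the point $(u^*,z^*)$ of Lemma 5(b). This gains at least $h(y)+r_{\rm sec}-\Lambda_{\rm dec}/20$. Hence $h(y)+r_{\rm sec}=O(\eta)$. In particular, $h(y)<\delta$ if $C_1$ is large.

Suppose a supported action $(\tau,w)$ has $w_l=\square$. Then $l\ge3$, so $t_1\le\tau\le t_L$, and some layer $j$ has $|\tau-t_j|\le K/2$. This layer satisfies $|j-l|\le2$. By (3), $j\ne l$ and $u_{v_j}\ge9/10$. Since $h(y)<\delta$, Lemma 5(a) gives $u_{v_l}>3/20$.

So replacing every blank by the secret node of its layer gains at least $\Lambda_\square/20$, and $\Lambda_\square=O(\eta)$. Altogether,
$$\langle r\rangle\le r_{\rm sec}+\Lambda_{\rm dec}+\Lambda_\square=O(\eta).$$

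To *shift* a clock action means to change $\tau$ by $\pm1$, keep the labels of the layers that stay active, and label a newly active layer arbitrarily. Old weights at most double. There is at most one new layer, and its weight is $2^{-K}\le\eta$. So $r$ becomes at most $2r+\eta$. Consequently,
$$\text{shifting any set of supported actions raises }\langle r\rangle\text{ by }O(\eta).\tag{5}$$

**Step 2: the tails of Player 1's clock contribute little.** Put $\zeta=\eta+b\beta$. A change of $\sigma$ raises the term $b\,\ell_{\rm exit}$ by at most $b\beta$. A change that only lowers $s$ does not raise it. Define
$$X_-=\big\langle\mathbf 1_{\tau<m}\,\mathbb E[\pi(s-\tau)\mathbf 1_{s\le\tau}]\big\rangle,\qquad X_+=\big\langle\mathbf 1_{\tau>m}\,\mathbb E[\pi(s-\tau)\mathbf 1_{s\ge\tau}]\big\rangle .$$

Let Player 1 replace $s$ by $\max\{s,m-K\}$, and consider a value $s<m-K$. Against $\tau\ge m$, its penalty does not increase. Against a supported $\tau<m$, its new penalty is at most $\eta$, because $|m-K-\tau|\le K$. So the deviation gains at least
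$$\big\langle\mathbf 1_{\tau<m}\,\mathbb E[\pi(s-\tau)\mathbf 1_{s<m-K}]\big\rangle-\eta-b\beta .$$
The remaining pairs in $X_-$ have $m-K\le s\le\tau<m$, and so have penalty at most $\eta$. Hence $X_-=O(\zeta)$.

The mirror deviation $s\mapsto\min\{s,m+K\}$ only lowers $s$. It gives $X_+=O(\eta)$.

**Step 3: Player 2's clock is close to the median.** Define
$$Y_-=\langle\mathbf 1_{\tau<m}\,\pi(\tau-m)\rangle,\qquad Y_+=\langle\mathbf 1_{\tau>m}\,\pi(\tau-m)\rangle .$$
Fix a supported $\tau<m$, and consider the difference $\pi(s-\tau)-\pi(s-\tau-1)$.

- For $s\le\tau$, it is at least $-\pi(s-\tau)$.
- For $s>\tau$, it is nonnegative.
- If $s\ge m$ and $\pi(s-\tau)<1$, it equals $\pi(s-\tau)/2\ge\pi(\tau-m)/2$. By (2), this event has probability at least $\frac12-\frac1{10}=\frac25$.

Therefore
$$f(\tau)-f(\tau+1)\ge\tfrac15\pi(\tau-m)-\mathbb E[\pi(s-\tau)\mathbf 1_{s\le\tau}].$$
By (5), shifting up all actions with $\tau<m$ gains at least $Y_-/5-X_--O(\eta)$, since the term $-\delta\tau$ only helps. Symmetrically, shifting down all actions with $\tau>m$ gains at least $Y_+/5-X_+-\delta-O(\eta)$. Hence
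$$Y_-=O(\zeta),\qquad Y_+\le5\delta+O(\eta).\tag{6}$$

**Step 4: $b\le1/2$.** Suppose first that $\Pr[s\ge1]\le1/160$. The clock action with $\tau=0$ has no labels and costs at most $1/160+\eta\le1/80$. Exit costs at least $1/40$. So $b=O(\eta)\le1/2$.

Otherwise, the event $s\ge\max\{m,1\}$ has probability at least $1/160$. Let Player 1 lower $s$ by one on this event. This saves at least $b\beta/(160T)$ in the exit term. The penalty rises only for pairs with $\tau\ge s\ge m$, and then by at most $\pi(\tau-s)\le\pi(\tau-m)$. So its total increase is at most $Y_++\eta$. By (6), for large $C_1$,
$$\frac{b\beta}{160T}\le5\delta+O(\eta)\le6\delta .$$
Thus $b\le960\,\delta T/\beta\le1/2$.

**Step 5: $\langle f\rangle=O(\eta)$.** Let Player 1 replace $\sigma$ by the point mass at $m'=\min\{m+2,T\}$. For a supported $\tau$, the new penalty $\pi(\tau-m')$ is

- at most $4\pi(\tau-m)$ if $\tau<m$;
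- at most $\eta$ if $\tau\in\{m,m+1\}$;
- equal to $\pi(\tau-m)/4$ if $\tau\ge m+2$, because then $m'=m+2$ and $\tau-m<2K$.

Therefore $\langle f\rangle\le4Y_-+Y_+/4+O(\zeta)$. By (4), $Y_+\le2\langle f\rangle$. Together with (6), this gives $\langle f\rangle=O(\zeta)$.

By Steps 1 and 4, some clock action has $f+r\le2\langle f+r\rangle=O(\eta+\beta)$. For small $\beta$ and $\epsilon$, this action costs at most $1/80$. Moving the probability of exit to it gains at least $b/80$. So $b=O(\eta)$, hence $\zeta=O(\eta)$ and $\langle f\rangle=O(\eta)$.

**Step 6: a profitable deviation.** No supported action has $\tau=T$, so Player 2 can shift all clock actions up. We have $f(\tau+1)\le2f(\tau)$. By (5), the gain is at least
$$(1-b)\delta-\langle f\rangle-O(\eta)\ge\tfrac12C_1\eta-O(\eta).$$
For large $C_1$, this contradicts the $O(\eta)$ bound on all gains from Step 0. ∎

### A.4 Proof of Lemma 7

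Each function $e+\ell_\alpha(y)$ has a constant term of absolute value at most $6$ and coefficients of absolute value at most $1$. So its absolute value at a pure action of Player 1 is at most $21$, and $\Phi$ has range at most $1$.

As functions of the mixed strategy, $g$ is $450$-smooth and $h$ is $225\gamma$-smooth. After division by $450$, both are $\gamma$-smooth. The strategy $x_1^\circ$ with $y=0$ and $e=1/2$ satisfies all constraints with margin $\xi_0=1/(450\cdot1600)$.

Let $(x_1,\mu)$ be an $(\epsilon,0,\epsilon)$-equilibrium, with coordinates $(y,e)$. Put $t=\epsilon/\xi_0<1$ and $x_1'=(1-t)x_1+tx_1^\circ$, with coordinates $(y',e')$. By convexity, $x_1'$ is feasible. So $y'=(1-t)y$ lies in $D$, and $e'\ge h(y')$. At $(x_1',\mu)$, no feasible deviation gains more than $\epsilon+2t$.

Every $y''\in D$, together with $e''=h(y'')\in[0,1]$, comes from a feasible strategy, because the fifteen blocks have total mass at most $15$. The gains of Player 2 do not depend on $e$ or $h$. Hence $(y',\mu)$ is a $42(\epsilon+2t)$-Nash equilibrium of the auxiliary game.

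Take $C_0=42(1+2/\xi_0)$. Lemma 6 then gives $u_{v_L}\ge u'_{v_L}\ge9/10$. ∎

### A.5 Proof of Lemma 8

Divide the $q$ queries into stages $i=1,\dots,L/2-1$, each with $N+1$ queries. We disclose secrets on a fixed schedule. The nodes $v_1,v_2$ are known from the start. In stage $i$:

- with the answer to query $k\le N$, disclose $a_{2i-1,k}$ and $a_{2i,k}$;
- with the answer to query $N+1$, disclose $v_{2i+1}$ and $v_{2i+2}$.

Call a query *lucky* if it has a coordinate of value at least $\rho$ at a secret that is undisclosed when the query is made. The node $v_L$ is undisclosed when each of the $q$ queries is made. So it suffices to bound the probability of a lucky query.

Define a *simulated answer* using only the secrets disclosed up to and including that answer. In $g$, treat every undisclosed node as a decoy. In $\varphi$, omit every function in (1) that involves an undisclosed secret.

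**Claim.** If a query $y$ is not lucky, its simulated answer equals its true answer.

*Proof of the claim.* For $g$ this holds because $\rho<1/40$. For $h$, by Fact 1 it suffices to show that the omitted functions do not affect the maximum on the ball of radius $2\rho$ around $y$. On this ball all coordinates are at least $-2\rho$. The coordinates of secrets undisclosed before the query are at most $3\rho$. Let $y$ be query $k$ of stage $i$, and consider the functions in (1) with first index $j$.

- If $j>2i$, then
$$\psi_{j,k'}\le\frac{3\rho-1/2}{4N}+2\rho<0,\qquad\chi_{j,l}\le\frac{5\rho-7/10}{4N}<0 .$$
- If $j\in\{2i-1,2i\}$ and $k\le N$, then $\psi_{j,1},\dots,\psi_{j,k}$ are kept. For $k'>k$ and all $l$,
$$\psi_{j,k'}-\psi_{j,k}\le-\frac1{40N^2}+5\rho=0,\qquad\chi_{j,l}-\psi_{j,k}\le\frac{2\rho-1/10}{4N}+3\rho<0 .$$
- In the remaining cases no function is omitted, because $l\le j+2$.

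This proves the claim.

Run the algorithm with the same coins against the true and the simulated answers. By the claim, the two runs make the same queries up to and including the first lucky one.

In the simulated run, each query depends only on the coins and on previously disclosed secrets. So it is independent of the undisclosed secrets. Since $\|y\|_1\le15$, it has at most $15/\rho$ coordinates of value at least $\rho$. Each of these is an undisclosed secret with probability at most $1/W$. Hence a lucky query occurs with probability at most $15q/(\rho W)\le\epsilon$. ∎

## Appendix B. Standard Optimization Background

**Fact 1 (Moreau envelope; see [Bec17, Chapter 6]).** Let $\varphi$ be convex and $\sqrt2$-Lipschitz on a Euclidean space, and put
$$\varphi_\rho(y)=\min_{y'}\Big\{\varphi(y')+\frac{\|y'-y\|^2}{2\rho}\Big\}.$$
Then $\varphi_\rho$ is convex and $(1/\rho)$-smooth, and $\max\{\inf\varphi,\ \varphi-\rho\}\le\varphi_\rho\le\varphi$. The minimizer $y^+$ is unique, and $\nabla\varphi_\rho(y)=(y-y^+)/\rho\in\partial\varphi(y^+)$.

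In particular, $\|y^+-y\|\le\sqrt2\rho$. So if two such functions agree on the ball of radius $2\rho$ around $y$, their envelopes have the same value and gradient at $y$.

**Fact 2 (Center of gravity; [Bub15, Theorem 2.1]).** Let $G$ be a continuous convex function with values in $[-B,B]$ on a convex body in $\mathbb R^d$. After $t$ value and subgradient queries, the center-of-gravity method finds a point whose value is within $2B(1-1/\mathrm e)^{t/d}$ of the minimum.

**Proof of Lemma 2.** Let $H_P(\omega)=\max_{y\in P}\langle\omega,y\rangle$. Gaussian integration by parts gives $\mathrm{st}(P)=\mathbb E[\nabla H_P(\omega)]=\mathbb E[\omega H_P(\omega)]$.

Put $F_k=H_{P_{k-1}}-H_{P_k}\ge0$ and $m_k=\mathbb E F_k$. Since $\mathbb E H_{P_t}\ge0$,
$$\sum_km_k\le\mathbb E\max_a\omega_a\le\sqrt{2\ln A}.$$
Almost everywhere, the gradient of $F_k$ is a difference of two points of the simplex. The Gaussian Poincaré inequality therefore gives $\mathrm{Var}\,F_k\le2$, and so $(\mathbb E F_k^2)^{1/2}\le m_k+\sqrt2$.

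Put $a=2\sqrt{\ln Q}$. For every unit vector $v$,
$$\mathbb E(\langle v,\omega\rangle-a)_+^2\le\tfrac12\mathrm e^{-a^2/2}=\frac1{2Q^2}.$$
By the Cauchy–Schwarz inequality,
$$\langle v,\mathrm{st}(P_{k-1})-\mathrm{st}(P_k)\rangle=\mathbb E[\langle v,\omega\rangle F_k]\le am_k+\frac{m_k+\sqrt2}{\sqrt2\,Q}\le(a+1)m_k+\frac1Q .$$
So the Steiner points move by at most $(a+1)\sqrt{2\ln A}+1\le6\sqrt{\ln A\ln Q}$ in total, where we used $A,Q\ge2$. Replacing them by the points $s_k$ adds at most $1/2\le\sqrt{\ln A\ln Q}$. ∎
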